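\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\angles}[1]{\langle#1\rangle}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Aggregation along Snowflakes: The Worst-Case Degree of\\
Mode Connections for Smooth Polyak--\L{}ojasiewicz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curved aggregation rules in federated learning replace the line between two models by a B\'ezier curve or a geodesic, on the hypothesis that a simple curve can avoid the loss barrier. We determine, up to a constant in the exponent, how complicated this curve must be in the worst case for losses with $L$-Lipschitz gradient that satisfy the $\mu$-Polyak--\L{}ojasiewicz inequality. Let $\kappa=L/\mu$, take two minimisers at distance $R$, and put $Q=LR^2/\delta\ge1$. A B\'ezier curve of degree $O(Q^{(\kappa+1)/2})$ always joins them with excess loss at most $\delta$ throughout. Our main result is a matching lower bound: for every large $\kappa$ there is a single loss, in dimension $\lceil\kappa\log\kappa\rceil$, on which degree $Q^{\Omega(\kappa)}$ is necessary for all $Q$ above an absolute constant. Its minimisers form an arc of Hausdorff dimension $\Theta(\kappa)$, so no zero-loss connection has finite length. On this loss, two runs of $\tau\ge C\kappa$ gradient steps from almost identical models can need degree $2^{\Omega(\tau)}$ to be joined near their own loss level. The loss is purpose-built and is not claimed to be that of a neural network.
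\end{abstract}

\section{INTRODUCTION}

Federated learning minimises an average of client risks,
\begin{equation}
\min_{\Theta\in\R^d}\ \Ls(\Theta):=\frac1M\sum_{i=1}^M\Ls_i(\Theta),
\end{equation}
by alternating local training with aggregation. The usual aggregate is a point on a straight line between models \citep{fedavg,fedasync}, and for non-convex $\Ls$ this line may cross a region of high loss. \citet{licudi} propose to aggregate along learned curves instead. Their algorithm \textsc{AsyncBezier} is motivated by the hypothesis that minima are joined by low-loss polynomial curves of low degree. Their wider framework supposes only that minima are joined by a low-loss geodesic of some submanifold. Their convergence theorem bounds gradient norms, and leaves open when such curves exist and how large their degree must be.

Without an assumption on $\Ls$, two minima may lie in separate valleys. A natural assumption is the Polyak--\L{}ojasiewicz (P\L) inequality \citep{polyak,karimi}, a standard substitute for convexity in the analysis of overparametrised models \citep{liu} and of local SGD \citep{haddadpour}. Under it, every stationary point is a global minimum, gradient descent converges linearly, and the set of minimisers is connected. Every barrier between minimisers can therefore be bypassed. We ask what the bypass costs.

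\paragraph{Related Work}
Low-loss B\'ezier and polygonal connections were found empirically by \citet{garipov} and \citet{draxler}. Existing proofs of simple connections use the structure of a network, such as dropout or noise stability \citep{kuditipudi,shevchenko}, teacher--student or linear structure \citep{lin}, or great width together with permutations \citep{ferbach}.

For P\L{} losses, the connectivity results we know of are qualitative. Retraction onto the minimisers by gradient flow goes back to \citet{loja}. \citet{thoma} prove that the sublevel sets are connected. For $C^2$ losses the minimisers form a manifold \citep{rebjock}. Closest to our question, \citet{boumal} show that a $C^\infty$ P\L{} function on $\R^d$ is geodesically convex for some complete Riemannian metric. These theorems do not bound the length or degree of a connection in terms of $L$ and $\mu$. Without a Lipschitz gradient there is no such bound, since the squared distance to any closed set is P\L{} in a non-smooth sense \citep{garrigos}.

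\paragraph{Our Contributions}
Consider $L$-smooth, $\mu$-P\L{} losses with minimum $0$, two minimisers at distance $R$, and a bound $\delta$ on the \emph{largest} loss along the curve. For $\kappa=L/\mu$ and $LR^2/\delta$ above absolute constants, and $d\ge\kappa\log\kappa$, we prove that
\begin{equation}\label{eq:law}
\text{worst-case B\'ezier degree}\;=\;\bigl(LR^2/\delta\bigr)^{\Theta(\kappa)}.
\end{equation}
Gradient descent reaches loss $\delta$ from any point between the two minimisers in $O(\kappa\log(LR^2/\delta))$ steps, so the degree is exponential in this training budget. The condition on $d$ is necessary up to its logarithm.

The upper bound is a short gradient flow argument. The main work is the lower bound, for which we realise a fractal arc of dimension $m$ as the set of minimisers of a P\L{} loss with $\kappa=O(m)$. The same loss refutes the zero-loss geodesic hypothesis within this class, limits the stability of every low-loss aggregation rule, and shows that the required degree can grow exponentially with the time for which two models train apart.

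\section{BACKGROUND}

Throughout, $c,C>0$ are absolute constants whose values may change between occurrences, and $\norm\cdot$ is the Euclidean norm.

\subsection{Mode Connectivity}

\begin{defn}[$\delta$-Connection]
A $\delta$-connection from $\Theta_0$ to $\Theta_1$ is a continuous curve $\gamma:[0,1]\to\R^d$ with $\gamma(0)=\Theta_0$, $\gamma(1)=\Theta_1$ and $\Ls(\gamma(t))\le\delta$ for all $t$. It has degree $k$ if it is a polynomial of degree at most $k$, or equivalently a B\'ezier curve with $k+1$ control points.
\end{defn}

Curves are usually trained on the mean loss over $t$. That mean can be made small by crossing a barrier quickly, so we use the maximum, which controls the aggregate at every server step size.

\subsection{Polyak--\L{}ojasiewicz Preliminaries}

\begin{defn}[Smooth P\L{} Loss]
For $0<\mu\le L$, the class $\mathcal C(L,\mu)$ consists of the differentiable $\Ls:\R^d\to[0,\infty)$ with minimum $0$ and $L$-Lipschitz gradient such that $\norm{\nabla\Ls}^2\ge2\mu\Ls$ everywhere. We write $\kappa=L/\mu$.
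\end{defn}

We use the following standard facts.
\begin{itemize}
\item[(F1)] Since $\norm{\nabla\Ls}^2\le2L\Ls$, the function $\sqrt\Ls$ is $\sqrt{L/2}$-Lipschitz. In particular $\Ls\le LR^2/8$ on the segment between two minimisers at distance $R$.
\item[(F2)] The gradient flow map $\Phi_T$ is $e^{LT}$-Lipschitz, and $\Ls\circ\Phi_T\le e^{-2\mu T}\Ls$. Along the flow $-\frac{d}{dT}\sqrt\Ls\ge\sqrt{\mu/2}\,\norm{\nabla\Ls}$, so the trajectory from $\Theta$ has length at most $\sqrt{2\Ls(\Theta)/\mu}$.
\item[(F3)] (Jackson) For a curve of length $\Lambda$ and $k\ge1$, some polynomial curve of degree $k$ has the same endpoints and stays within $C\Lambda/k$ of its image.
\item[(F4)] (Markov) A polynomial curve of degree $k$ on $[0,1]$ that lies in a ball of radius $r$ has length at most $2k^2r$.
\end{itemize}
For the scalar forms of (F3) and (F4), see \citet{devore}. They hold in every dimension with the same constants, by testing against unit vectors and using the linearity of Jackson's operator. The endpoints in (F3) are restored by adding an affine curve.

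\section{THE SNOWFLAKE LANDSCAPE}\label{sec:construction}

It is easy to draw a fractal valley. The difficulty is that the ridges between its folds tend to contain saddle points, which the P\L{} inequality forbids. We first define an energy on probability measures, where descent directions can be written down, and then transfer it to $\R^d$.

Fix a large integer $m$, and set
\[
\sigma_j=2^{-j/m},\qquad B=2^{14},\qquad q=100,\qquad H=\lceil2m\log_2m\rceil,\qquad N=2H+1.
\]

\paragraph{State Space}
A \emph{particle} is a pair $(s,i)$ in the compact space $[0,1]\times\{0,1,\dots,\infty\}$. We call $s$ its position and $i$ its depth. For each \emph{level} $j\ge0$, let $\varphi_j(s)$ be the law of $\lfloor2^js+\omega\rfloor$ with $\omega$ uniform on $[0,1)$. This is a probability vector on $\{0,\dots,2^j\}$. It is supported on the \emph{cells} of $s$, which are the integers $k$ with $|k-2^js|<1$, and
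\begin{equation}\label{eq:hat}
\norm{\varphi_j(s)-\varphi_j(s')}_1\le2^{j+1}|s-s'|.
\end{equation}
Let $v(s,i)$ be the sequence whose $j$th block is $\varphi_j(s)$ for $j\le i$ and $0$ for $j>i$. A \emph{state} is a mixture $w=\int v\,d\nu$, where $\nu$ is a probability measure on particles. We write $w_j=(w_{j,k})_k$ for its blocks and $(S,I)$ for a particle drawn from $\nu$. The states form a convex set $\mathcal P$, compact under coordinatewise convergence. For a difference $z$ of states, put $\norm z_\sigma^2=\sum_j\sigma_j^2\norm{z_j}^2$.

\paragraph{Energy Step}
Let $K$ be the even function that equals $1$ on $[0,4]$, decreases with slope $1/B$ on $[4,B+4]$, and vanishes beyond. Define
\begin{equation}\label{eq:energy}
a_{j,k}=\sum_{k'}K(k-2k')\,w_{j-1,k'}\in[0,1],\qquad
f(w)=\sum_{j\ge1}\sigma_j^2\Bigl[1+\sum_kw_{j,k}\bigl(1-2a_{j,k}^q\bigr)\Bigr].
\end{equation}
Each bracket lies in $[0,2]$. A particle pays one unit for each level it occupies, and recovers up to two if almost all of the previous level is nearby. Thus a concentrated state gains by deepening, an isolated particle gains by retreating, and an outermost particle gains by stepping inwards.

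We will show that one of these moves has slope at least $c\sigma_J$, where $J$ is the last level at which the state is concentrated. The energy is then at most $Cm\sigma_J^2$, which accounts for $\kappa=O(m)$. Letting one level unlock the next is in the spirit of the chain functions of \citet{carmon}.

\paragraph{Embedding Step}
Take an integer $A$ and an $N$-periodic sequence $\zeta_j\in[0,1)$, both chosen in Appendix~\ref{app:snow}. Give cell $k$ of level $j$ the colour
\[
\chi_j(k)=\bigl(k\bmod(4B+2),\ \lfloor A\{k\zeta_j\}\rfloor\bigr),
\]
where $\{\cdot\}$ is the fractional part. With $e_{\,\cdot}$ denoting standard basis vectors, define
\begin{equation}
Vz=\sum_{j,k}\sigma_jz_{j,k}\;e_{j\bmod N}\otimes e_{\chi_j(k)},\qquad\Gamma(s)=Vv(s,\infty).
\end{equation}
The target space has dimension $(4B+2)AN=O(m\log m)$, because $A$ will be an absolute constant. Reusing coordinates periodically across scales is the device of \citet{assouad}. The colouring is a variant of the tree codes of \citet{schulman}.

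\paragraph{Smoothing Step}
For an absolute constant $\rho\ge1$, set
\begin{equation}\label{eq:envelope}
E(y)=\min_{w\in\mathcal P}\bigl[f(w)+\rho\norm{y-Vw}^2\bigr],\qquad
F(x)=\max_y\bigl[E(y)-2\rho\norm{x-y}^2\bigr].
\end{equation}
This is the regularisation of \citet{lasry}. Our loss is a rescaling of $F$.

\subsection{Connectivity Analysis}

We first state what holds for every loss in the class.

\begin{theorem}[Existence of Connections]\label{thm:upper}
Let $\Ls\in\mathcal C(L,\mu)$ on $\R^d$ have minimisers $\Theta_0,\Theta_1$ at distance $R>0$.
\begin{itemize}
\item[(a)] If $\delta>0$ and $Q=LR^2/\delta\ge1$, they have a $\delta$-connection of degree at most
\[
C\min\bigl\{Q^{(\kappa+1)/2},\ (C\kappa Q)^{d/2}\bigr\}.
\]
\item[(b)] They have a $0$-connection with $\norm{\gamma(t)-\gamma(t')}\le(1+\sqrt\kappa)R\,|t-t'|^{1/(\kappa+1)}$. Its image has Hausdorff dimension at most $\kappa+1$.
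\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The construction attains these exponents up to a constant factor.

\begin{theorem}[Snowflakes as Sets of Minimisers]\label{thm:snow}
For all integers $m\ge C$ and $d\ge Cm\log m$, and all $L,R>0$, there is a loss $\Ls\in\mathcal C(L,L/(Cm))$ on $\R^d$ whose minimisers form an arc $\Gamma:[0,1]\to\R^d$ with $\norm{\Gamma(1)-\Gamma(0)}=R$. For all $s,s'$ and $\Theta$,
\[
cR|s-s'|^{1/m}\le\norm{\Gamma(s)-\Gamma(s')}\le CR|s-s'|^{1/m},\qquad
\Ls(\Theta)\ge cL\dist(\Theta,\Gamma)^2.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:snow}.\end{proof}

\begin{theorem}[Cost of Connections]\label{thm:lower}
Let $\kappa,d\ge C$ and $L,R>0$, and put $n=\min\{\kappa,d/\log d\}$. There are a loss $\Ls\in\mathcal C(L,L/\kappa)$ on $\R^d$ and minimisers $\Theta_0,\Theta_1$ at distance $R$ with the following properties.
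\begin{itemize}
\item[(a)] For every $\delta>0$ with $Q=LR^2/\delta\ge C$, every $\delta$-connection has length at least $RQ^{cn}$. If it is polynomial, its degree is at least $Q^{cn}$. If it is polygonal, it has at least $Q^{cn}$ segments.
\item[(b)] The image of every $0$-connection has Hausdorff dimension at least $cn>1$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:snow} with $m=\lfloor cn\rfloor$, and let $\Theta_0,\Theta_1$ be the ends of the arc. Suppose that $\Theta_0=x_0,x_1,\dots,x_\ell=\Theta_1$ all have loss at most $\delta$. Each $x_i$ is within $C\sqrt{\delta/L}$ of some $\Gamma(s_i)$, where $s_0=0$ and $s_\ell=1$. Some $|s_i-s_{i-1}|$ is at least $1/\ell$, so
\begin{equation}\label{eq:chain}
\max_i\norm{x_i-x_{i-1}}\ge cR\,\ell^{-1/m}-C\sqrt{\delta/L}.
\end{equation}
A $\delta$-connection of finite length $\Lambda\ge R$ splits into $\ell\le2\Lambda\sqrt Q/R$ pieces of length at most $R/\sqrt Q=\sqrt{\delta/L}$. By \eqref{eq:chain}, $\ell\ge(c\sqrt Q)^m\ge Q^{m/4}$ for $Q\ge C$. Hence
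\begin{equation}\label{eq:length}
\Lambda\ge RQ^{m/5}.
\end{equation}
The set $\{\Ls\le\delta\}$ lies in a ball of radius $CR$. A polygon in it with $k$ segments has length at most $CRk$, and by (F4) a curve of degree $k$ has length at most $CRk^2$. This proves (a).

A $0$-connection covers the whole arc, which has Hausdorff dimension $m$ by the two-sided H\"older bound. This proves (b).
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give \eqref{eq:law}. Letting $\delta\to0$ in Theorem~\ref{thm:upper}(a) shows that an exponent of order $\kappa$ requires $d\ge c\kappa$. A geodesic segment of an immersed submanifold has finite length. So on the loss of Theorem~\ref{thm:lower}, no choice of aggregation manifold gives a zero-loss geodesic from $\Theta_0$ to $\Theta_1$.

\begin{remark}
Part (b) of Theorem~\ref{thm:lower} cannot hold for a $C^2$ P\L{} loss, whose minimisers form a manifold. Part (a) survives smoothing in the following sense. Convolution with a narrow Gaussian preserves $L$-smoothness and changes values and gradients uniformly little. For each fixed $\delta$, it gives a $C^\infty$ loss that satisfies the P\L{} inequality with constant $\mu/2$ wherever it exceeds $\delta/8$. Every $\delta$-connection of this loss is a $2\delta$-connection of $\Ls$.
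\end{remark}

\section{CONSEQUENCES FOR AGGREGATION}

In this section the \emph{hard loss} is that of Theorem~\ref{thm:lower} with $d\ge\kappa\log\kappa$, so that $m\ge c\kappa$. All clients may share this loss and compute exact gradients.

\subsection{Sensitivity to the Mixing Weight}

An asynchronous server chooses a mixing weight, often from an estimate of staleness. The next bound applies to every rule for turning that weight into a low-loss model, including discontinuous rules and rules with unlimited computation.

\begin{corollary}\label{cor:weight}
On the hard loss, let $\mathcal A:[0,1]\to\{\Ls\le\delta\}$ be any map with $\mathcal A(0)=\Theta_0$ and $\mathcal A(1)=\Theta_1$. For every integer $\ell\ge1$ there are weights with $|t-t'|=1/\ell$ and
\[
\norm{\mathcal A(t)-\mathcal A(t')}\ge cR\,\ell^{-C/\kappa}-C\sqrt{\delta/L}.
\]
\end{corollary}
\begin{proof}Apply \eqref{eq:chain} to $x_i=\mathcal A(i/\ell)$.\end{proof}

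For $\delta\le cLR^2$, changing the weight by $2^{-\lceil\kappa\rceil}$ can therefore move the aggregate by a constant fraction of $R$. For $\delta=0$, no rule has H\"older exponent above $C/\kappa$. The curve of Theorem~\ref{thm:upper}(b) is obtained by averaging linearly and then following the gradient flow. That rule thus has the best worst-case exponent, up to a constant factor.

\subsection{Effect of Staleness}

Let $\mathcal G(\Theta)=\Theta-\nabla\Ls(\Theta)/L$ be a gradient step. Joining a model to its own descendant, as a client does, is cheap. Joining two models that have trained apart, as a server does with a stale update, can be expensive.

\begin{corollary}\label{cor:stale}
\begin{itemize}
\item[(a)] For every $\Ls\in\mathcal C(L,\mu)$, $\Theta$ and $\tau$, a curve of degree at most $C\sqrt\kappa$ joins $\Theta$ to $\mathcal G^\tau(\Theta)$ with loss at most $4\Ls(\Theta)$.
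\item[(b)] On the hard loss, for every $\tau\ge C\kappa$ there are $\Theta,\Theta'$ with $\norm{\Theta-\Theta'}\le2^{-c\tau}R$ and the following property. Every polynomial curve from $\mathcal G^\tau(\Theta)$ to $\mathcal G^\tau(\Theta')$ whose loss is at most $4$ times that of its worse endpoint has degree at least $2^{c\tau}$.
\end{itemize}
\end{corollary}

\begin{proof}
A gradient step from $x$ lowers the loss by at least $\norm{\nabla\Ls(x)}^2/(2L)$. With the P\L{} inequality, this gives
\[
\Ls(\mathcal Gx)\le e^{-1/\kappa}\Ls(x),\qquad
\norm{\mathcal Gx-x}\le\sqrt{8/\mu}\,\bigl(\sqrt{\Ls(x)}-\sqrt{\Ls(\mathcal Gx)}\bigr).
\]

(a) The polygon through the iterates has loss at most $\Ls(\Theta)$ and length at most $\sqrt{8\Ls(\Theta)/\mu}$. Approximate it to within $\sqrt{2\Ls(\Theta)/L}$ using (F3), and apply (F1).

(b) Put $Q=e^{\tau/\kappa}$ and $\delta=LR^2/Q$. Cut the segment $[\Theta_0,\Theta_1]$ into $\ell=\lceil Q^{m/10}\rceil$ equal parts and apply $\mathcal G^\tau$ to the cut points. The ends stay fixed, and every image has loss at most $\delta/8$. Suppose that all consecutive images have $\delta$-connections of degree $k$. Their concatenation has length at most $C\ell Rk^2$ by (F4), so \eqref{eq:length} forces $k^2\ge cQ^{m/10}$. Since $Q^m\ge e^{c\tau}$, some consecutive pair of cut points has the stated property.
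\end{proof}

\section{CONCLUSION AND FUTURE WORK}

Smoothness and the P\L{} inequality guarantee polynomial mode connections at every positive tolerance. For large $\kappa$, small $\delta$ and $d\ge\kappa\log\kappa$, their worst-case degree is $(LR^2/\delta)^{\Theta(\kappa)}$. The success of quadratic curves on neural networks therefore depends on structure beyond these two assumptions, although they suffice for fast training.

Our constants are large, and we have not determined the best constant in the exponent. It is also open whether the logarithm in the dimension can be removed, and whether losses of trained networks show similar behaviour over some range of scales.

\appendix

\section{PROOF OF THE UPPER BOUNDS}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\gamma_T(t)=\Phi_T((1-t)\Theta_0+t\Theta_1)$. This curve joins $\Theta_0$ to $\Theta_1$.

(a) Take $e^{2\mu T}=Q$ and $r=\sqrt{\delta/L}=R/\sqrt Q$. By (F1) and (F2), $\gamma_T$ has loss at most $\delta/8$ and length at most $RQ^{\kappa/2}$. By (F1), every point within $r/2$ of it has loss at most $\delta$. Now (F3) gives degree $CQ^{(\kappa+1)/2}$.

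For the second bound, (F2) places $\gamma_T$ in a ball of radius $\sqrt\kappa R$. A maximal $(r/8)$-separated subset of its image has at most $(1+16\sqrt{\kappa Q})^d$ points, by comparing volumes. The image is connected, so some polygon from $\Theta_0$ to $\Theta_1$ has distinct points of this subset as its inner vertices and has sides of length at most $r/4$. It stays within $r/8$ of $\gamma_T$. Approximating it to within $r/4$ by (F3) needs degree at most $C$ times its number of sides.

(b) By (F2), $\gamma_T$ converges uniformly to a curve $\gamma$ of minimisers, and $\norm{\gamma(t)-\gamma_T(t)}\le\frac12\sqrt\kappa Re^{-\mu T}$. Hence
\[
\norm{\gamma(t)-\gamma(t')}\le R\bigl(e^{LT}|t-t'|+\sqrt\kappa e^{-\mu T}\bigr).
\]
Choose $e^{(L+\mu)T}=1/|t-t'|$. The dimension bound follows from the H\"older exponent.
\end{proof}

\section{PROOF OF THE SNOWFLAKE THEOREM}\label{app:snow}

We use the notation of Section~\ref{sec:construction}. The remaining parameters are chosen in this order: $\rho$, then a small $\beta\in(0,1/8]$, then $A$, and finally a lower bound on $m$. Until the final proof of this appendix, $c$ and $C$ do not depend on any of them.

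We repeatedly use that $\sum_{j\ge J}\sigma_j^p$ lies between $cm\sigma_J^p$ and $Cm\sigma_J^p$ for $p=1,2$, and that $\sigma_{J+20}\ge\sigma_J/2$. Also, if $k$ is a cell of $s$ at level $j$ and $k'$ is a cell of $s'$ at level $j-1$, then
\begin{equation}\label{eq:round}
\bigl|(k-2k')-2^j(s-s')\bigr|<3.
\end{equation}

\begin{defn}[Tightness]
A measure $\nu$ is $J$-tight if every particle in its support has depth at least $J$, and their positions form a set of diameter at most $16\cdot2^{-J}$.
\end{defn}

Every measure is $0$-tight, and $(J+1)$-tightness implies $J$-tightness. If $\nu$ is $J$-tight and $1\le j\le J-4$, then \eqref{eq:round} gives $a_{j,k}=1$ wherever $w_{j,k}>0$. The $j$th bracket of \eqref{eq:energy} then vanishes. Therefore
\begin{equation}\label{eq:tight}
\nu\text{ is $J$-tight}\quad\Longrightarrow\quad f(w)\le Cm\sigma_J^2.
\end{equation}
In particular $f(v(s,\infty))=0$ for all $s$.

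\subsection{The Embedding}

Positions $s,s'$ are \emph{apart} at level $j$ if $2^j|s-s'|\ge4B$. They \emph{collide} at level $j$ if some cell $k$ of $s$ and some cell $k'\ne k$ of $s'$ have the same colour. A collision forces $|k-k'|\ge4B+2$, so colliding positions are apart.

\begin{lemma}[Few Collisions]\label{lem:code}
There is $A=A(\beta)$ such that, for every $N$, the sequence $\zeta$ can be chosen with the following property. If $s,s'$ are first apart at level $j_0$, then for all $j_1<j_0+N$,
\[
\sum_{j\le j_1}\sigma_j^2\,\one[s,s'\text{ collide at }j]\le\beta\sum_{j\le j_1}\sigma_j^2\,\one[s,s'\text{ are apart at }j].
\]
\end{lemma}

\begin{proof}
The weights $\sigma_j^2$ decrease. By summation by parts, it suffices that for each $1\le n\le N$ at most $\beta n$ of the levels $j_0,\dots,j_0+n-1$ have a collision.

Put $x=2^{j_0}|s-s'|\in[4B,8B)$. A collision at level $j_0+r$ implies that
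\begin{equation}\label{eq:hit}
\dist(\ell\,\zeta_{j_0+r},\mathbb Z)\le1/A\quad\text{for some }\ell\in\lfloor2^rx\rfloor+\{-1,0,1,2\},
\end{equation}
namely for $\ell=|k-k'|$. Draw the $\zeta_j$, $j\in\mathbb Z/N$, independently and uniformly. For $j_0\in\mathbb Z/N$ and $n\le N$, call $(j_0,n)$ \emph{bad} if, for some $x\in[4B,8B)$, \eqref{eq:hit} holds for more than $\beta n$ values of $r\in\{0,\dots,n-1\}$.

For fixed $x$, the events \eqref{eq:hit} are independent and each has probability at most $8/A$. The sequence $(\lfloor2^rx\rfloor)_{r<n}$ is determined by its last term, so it takes at most $4B2^n$ values. Thus
\[
\Pr[(j_0,n)\text{ is bad}]\le4B\,2^n\cdot2^n(8/A)^{\beta n}\le16^{-n}
\]
once $A$ is large in terms of $\beta$.

We apply the Lov\'asz local lemma \citep{alon}. It states that finitely many events can all be avoided if they have weights $p\in(0,1)$ such that each has probability at most its own weight times $\prod(1-p')$, the product being over its neighbours in a dependency graph. Give $(j_0,n)$ the weight $8^{-n}$. This event depends on an arc of length $n$ in $\mathbb Z/N$, which meets at most $n+n'-1\le nn'$ arcs of length $n'$. Moreover,
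\[
8^{-n}\prod_{n'\ge1}(1-8^{-n'})^{nn'}\ge8^{-n}\Bigl(1-\sum_{n'\ge1}n'8^{-n'}\Bigr)^n=8^{-n}\Bigl(\frac{41}{49}\Bigr)^n\ge16^{-n}.
\]
So some choice of $\zeta$ has no bad pair.
\end{proof}

We fix such a sequence $\zeta$.

\begin{lemma}[Distortion]\label{lem:embed}
Let $\nu,\nu'$ give the states $w,w'$, let $z=w-w'$, and suppose that $(\nu+\nu')/2$ is $J$-tight. For independent $(S,I)\sim\nu$ and $(S',I')\sim\nu'$, put
\[
X=\E\sum_{j\le\min(I,I')}\sigma_j^2\,\one[S,S'\text{ are apart at }j].
\]
Then
\[
\norm{Vz}\le C\sqrt m\,\sigma_J,\qquad
\norm z_\sigma^2\le4\norm{Vz}^2+4\beta X+C\sigma_J^2/m^2.
\]
\end{lemma}

\begin{proof}
By tightness and \eqref{eq:hat}, $\norm{z_j}_1\le\min\{2,32\cdot2^{j-J}\}$. Write $z=z^{\rm in}+z^{\rm out}$, where $z^{\rm in}$ keeps the levels with $|j-J|\le H$. Since $\sigma_H\le m^{-2}$,
\[
\sum_j\sigma_j\norm{z^{\rm out}_j}_1\le C\sigma_J2^{-H/2}+Cm\sigma_{J+H}\le C\sigma_J/m.
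\]
This bounds both $\norm{z^{\rm out}}_\sigma$ and $\norm{Vz^{\rm out}}$.

The levels of $z^{\rm in}$ are distinct modulo $N$, so their images under $V$ are orthogonal. Hence $\norm{Vz^{\rm in}}^2\le\sum_j\sigma_j^2\norm{z_j}_1^2\le Cm\sigma_J^2$, which proves the first claim.

For the second, let $\sum^*$ run over ordered pairs $k\ne k'$ of the same colour. Since $w,w'\ge0$,
\begin{align*}
\norm{Vz^{\rm in}}^2-\norm{z^{\rm in}}_\sigma^2
&=\sum_{|j-J|\le H}\sigma_j^2\sum\nolimits^*z_{j,k}z_{j,k'}
\ \ge\ -2\sum_{|j-J|\le H}\sigma_j^2\sum\nolimits^*w_{j,k}w'_{j,k'}\\
&\ge-2\,\E\sum_{j\le\min(I,I',J+H)}\sigma_j^2\,\one[S,S'\text{ collide at }j].
\end{align*}
By tightness, $S$ and $S'$ are not apart at level $J$. Lemma~\ref{lem:code} therefore applies, and the last line is at least $-2\beta X$. Combining this with the bounds on $z^{\rm out}$ gives the claim.
\end{proof}

\begin{lemma}[Shape of the Valley]\label{lem:shape}
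For all $s,s'\in[0,1]$ and $w\in\mathcal P$,
\[
c\sqrt m\,|s-s'|^{1/m}\le\norm{\Gamma(s)-\Gamma(s')}\le C\sqrt m\,|s-s'|^{1/m},\qquad
f(w)\ge c\dist(Vw,\Gamma)^2.
\]
\end{lemma}

\begin{proof}
Consider the point masses at $(s,i)$ and $(s',\infty)$, and let $D=\max\{|s-s'|,2^{-i}\}$. If $D>0$, their mixture is $J$-tight for $J=\lfloor\log_2(1/D)\rfloor$, and $D^{1/m}\le\sigma_J\le2D^{1/m}$. Lemma~\ref{lem:embed} gives
\begin{equation}\label{eq:particle}
\norm{Vv(s,i)-\Gamma(s')}\le C\sqrt m\,D^{1/m},
\end{equation}
which is trivial for $D=0$. Taking $i=\infty$ proves the upper bound.

Still with $i=\infty$ and $s\ne s'$, the positions are apart from level $J+17$ onwards, so $X\ge cm\sigma_J^2$. At a level where they are apart, $z_j$ is a difference of probability vectors with disjoint supports of size at most two, so $\norm{z_j}^2\ge1$. Thus $\norm z_\sigma^2\ge X$. Since $\beta\le1/8$, Lemma~\ref{lem:embed} gives $X/2\le4\norm{Vz}^2+C\sigma_J^2/m^2$. This proves the lower bound for large $m$.

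Now let $(S,I)$ and $(S',I')$ be independent draws from a measure representing $w$, and let $D=\max\{|S-S'|,2^{-I}\}$. The $j$th bracket of \eqref{eq:energy} equals
\[
1-\sum_kw_{j,k}+2\sum_kw_{j,k}(1-a_{j,k}^q)\ \ge\ 1-\sum_kw_{j,k}a_{j,k}.
\]
By \eqref{eq:round}, $\sum_kw_{j,k}a_{j,k}\le\Pr[I\ge j,\ 2^j|S-S'|\le B+7]$. The bracket is therefore at least $\Pr[2^jD>B+7]$. Summing over $j$, then using \eqref{eq:particle} and Jensen's inequality,
\[
f(w)\ge cm\,\E D^{2/m}\ge c\,\E\norm{Vv(S,I)-\Gamma(S')}^2\ge c\,\E\norm{Vw-\Gamma(S')}^2\ge c\dist(Vw,\Gamma)^2.\qedhere
\]
\end{proof}

\subsection{Descent Directions}

Call $w$ \emph{optimal at $y$} if it attains the minimum in \eqref{eq:envelope}, and call $g=2\rho(y-Vw)$ its \emph{slope}. The maps $f$ and $V$ are continuous on $\mathcal P$, so the optimal states form a non-empty compact set.

Fix an optimal $w$ and a measure $\nu$ representing it. We have
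\begin{equation}\label{eq:partial}
\frac{\partial f}{\partial w_{j,k}}=\one[j\ge1]\,\sigma_j^2\bigl(1-2a_{j,k}^q\bigr)-2q\,\sigma_{j+1}^2\sum_{k'}w_{j+1,k'}\,a_{j+1,k'}^{q-1}\,K(2k-k').
\end{equation}
Let $P_j(s)$ be the mean of \eqref{eq:partial} over $k\sim\varphi_j(s)$, and define
\[
U(s,i)=\sum_{j\le i}P_j(s)-\angles{g,Vv(s,i)}.
\]
Since $|P_j|\le C\sigma_j^2$, the function $U$ is continuous on the space of particles. The derivative at $w$ of the objective defining $E(y)$, in the direction $v(s,i)-w$, is $U(s,i)-\int U\,d\nu$. This is non-negative by optimality. Hence
\begin{equation}\label{eq:kkt}
\text{every particle in }\supp\nu\text{ minimises }U.
\end{equation}

Say that a position $s$ is \emph{crowded} at level $j$, for $\nu$, if
\[
\Pr\bigl[I\ge j-1,\ 2^j|S-s|\le3B/4\bigr]\ge2/3.
\]
Every position is crowded at level $0$. A position crowded at some level is crowded at all smaller levels.

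\begin{lemma}[Descent]\label{lem:descent}
There is an absolute constant $\xi>0$, independent of $\rho,\beta,A$, such that the following hold.
\begin{itemize}
\item[(i)] Every $(s,i)\in\supp\nu$ satisfies $\sum_{j\le i}\sigma_j^2\,\one[s\text{ is not crowded at }j]\le16\norm g^2$.
\item[(ii)] If $J\ge0$ and $\norm g\le\xi\sigma_J$, then $\nu$ is $(J+1)$-tight.
\item[(iii)] $E(y)\le Cm\norm g^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) \emph{Retreating.} Suppose that $s$ is not crowded at level $j$, and let $k$ be a cell of $s$ there. At least a third of the mass has $I<j-1$ or $2^j|S-s|>3B/4$. Such a particle enters $a_{j,k}$ with weight at most $K(3B/4-3)\le3/4$. If $K(2k-k')>0$, it enters $a_{j+1,k'}$ with weight at most
\[
K\bigl(2(3B/4-2)-(B+4)\bigr)=K(B/2-8)\le3/4.
\]
Every $a$ that contributes to \eqref{eq:partial} is therefore at most $11/12$, and
\[
P_j(s)\ge\sigma_j^2\bigl(1-2(q+1)(11/12)^{q-1}\bigr)\ge\sigma_j^2/2.
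\]

If $s$ is crowded at every level up to $i$, there is nothing to prove. Otherwise let $h<i$ be its last crowded level, and put $\Sigma=\sum_{h<j\le i}\sigma_j^2$. Split these levels into consecutive groups of $N$. Levels in one group have orthogonal images under $V$, and the weights fall by the factor $\sigma_N\le1/2$ from one group to the next. Hence $\norm{V(v(s,i)-v(s,h))}\le2\sqrt\Sigma$. By \eqref{eq:kkt},
\[
0\ge U(s,i)-U(s,h)\ge\Sigma/2-2\norm g\sqrt\Sigma,
\]
which proves (i).

(ii) By induction on $J$, we may assume that $\nu$ is $J$-tight.

\emph{Deepening.} Suppose that $(s,J)\in\supp\nu$. By tightness and \eqref{eq:round}, each cell $k$ of $s$ at level $J+1$ has $a_{J+1,k}\ge K(35)=1-31/B$. Thus $a_{J+1,k}^q\ge1-31q/B\ge3/4$, and $P_{J+1}(s)\le-\sigma_{J+1}^2/2$. For $\xi<1/4$ this gives
\[
U(s,J+1)-U(s,J)\le-\sigma_{J+1}^2/2+\norm g\,\sigma_{J+1}<0,
\]
contradicting \eqref{eq:kkt}. So all depths in the support are at least $J+1$.

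\emph{Stepping inwards.} Let $(s,i)\in\supp\nu$ have the largest position. We claim that
\begin{equation}\label{eq:half}
\Pr\bigl[|S-s|\le8\cdot2^{-(J+1)}\bigr]>1/2.
\end{equation}
Suppose not. Then $s$ is not crowded at level $J+15$, so its last crowded level $h$ is less than $J+15$. If $i>h$, part (i) gives $\sigma_J/2\le\sigma_{h+1}\le4\xi\sigma_J$, which fails for $\xi<1/8$. So $J+1\le i\le h<J+15$, and $s$ is crowded at level $i$. As \eqref{eq:half} fails, mass at least $2/3-1/2=1/6$ satisfies
\begin{equation}\label{eq:ring}
I\ge i-1,\qquad8<2^i(s-S)\le3B/4.
\end{equation}
In particular $\tilde s=s-2^{-i}$ lies in $[0,1]$.

At each level $j\le i$, couple the cells of $s$ and $\tilde s$ by using the same $\omega$. A cell $k$ of $s$ then becomes $k$ or $k-1$, and always $k-1$ when $j=i$. Since $s$ is the largest position, \eqref{eq:round} shows that
\[
k-2k'\ge-2\ \text{ if }w_{j-1,k'}>0,\qquad2k-k'\ge-2\ \text{ if }w_{j+1,k'}>0.
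\]
The function $K$ is non-increasing on $[-4,\infty)$. So replacing $k$ by $k-1$ decreases neither $a_{j,k}$ nor the sum over $k'$ in \eqref{eq:partial}. Hence $P_j(\tilde s)\le P_j(s)$ for all $j\le i$.

At level $i$, the cells $k'$ at level $i-1$ of the particles in \eqref{eq:ring} satisfy $5\le k-2k'\le B+4$. On this range the shift raises $K$ by exactly $1/B$. Thus $a_{i,k-1}\ge a_{i,k}+1/(6B)$. Using $(a+b)^q\ge a^q+b^q$, we obtain
\[
P_i(\tilde s)\le P_i(s)-2(6B)^{-q}\sigma_i^2.
\]
By \eqref{eq:hat}, $\norm{V(v(\tilde s,i)-v(s,i))}\le\sum_{j\le i}\sigma_j2^{j+1-i}\le C\sigma_i$. Since $\norm g\le\xi\sigma_J\le2\xi\sigma_i$,
\[
U(\tilde s,i)-U(s,i)\le\bigl(C\xi-2(6B)^{-q}\bigr)\sigma_i^2<0
\]
for small $\xi$. This contradicts \eqref{eq:kkt} and proves \eqref{eq:half}.

The mirror argument proves \eqref{eq:half} for the smallest position. Two sets of mass above $1/2$ intersect, so the positions have diameter at most $16\cdot2^{-(J+1)}$. This proves (ii).

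(iii) If $\nu$ is $J$-tight for every $J$, then $f(w)=0$ by \eqref{eq:tight}. Otherwise let $J$ be the largest level at which it is tight. Part (ii) gives $\sigma_J<\norm g/\xi$, so $f(w)\le Cm\norm g^2$ by \eqref{eq:tight}. Finally, $E(y)=f(w)+\norm g^2/(4\rho)$.
\end{proof}

\subsection{Absence of Saddles}

Lemma~\ref{lem:descent} shows that each optimal state has a large slope. A saddle could still appear after smoothing if the slopes of several optimal states cancelled. The next lemma excludes this.

\begin{lemma}[Slopes Agree]\label{lem:agree}
There are absolute constants $\rho$ and $\beta$ such that the following holds for all large $m$. If $w,w'$ are optimal at the same $y$, with slopes $g,g'$, then
\[
\norm{g-g'}\le G/2,\qquad\text{where }G=\max\{\norm g,\norm{g'}\}.
\]
\end{lemma}

\begin{proof}
Let $\nu,\nu'$ represent $w,w'$. We may assume that $z=w-w'\ne0$. Then there is a largest $J$ for which $(\nu+\nu')/2$ is $J$-tight. We bound the two error terms of Lemma~\ref{lem:embed}.

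\emph{The term $X$.} Consider a level $j\le\min(I,I')$ at which $S,S'$ are apart, so that $j\ge1$. Levels where $S$ is not crowded for $\nu$, or $S'$ is not crowded for $\nu'$, contribute at most $32G^2$ in total, by Lemma~\ref{lem:descent}(i).

Suppose instead that both are crowded. Then $w_{j-1}$ has mass at least $2/3$ on the cells within $3B/8+1$ of $2^{j-1}S$, of which there are at most $B$. Likewise $w'_{j-1}$ has mass at least $2/3$ on the corresponding cells for $S'$. The two sets of cells are disjoint. So the entries of $z_{j-1}$ on the first set sum to at least $1/3$, and $\norm{z_{j-1}}^2\ge1/(9B)$. Altogether,
\[
X\le32G^2+9B\norm z_\sigma^2.
\]

\emph{The term $\sigma_J$.} If $G>\xi\sigma_{J+4}$, then $\sigma_J\le2G/\xi$. Otherwise $\nu$ and $\nu'$ are both $(J+5)$-tight, by Lemma~\ref{lem:descent}(ii). Each then has positions of diameter at most $2^{-J}/2$. Their mixture is not $(J+1)$-tight, so the two sets of positions are at distance more than $7\cdot2^{-J}$. Thus $w_J$ is a probability vector on at most three cells, and $w'_J$ vanishes on them. This gives $\sigma_J\le2\norm z_\sigma$. In both cases $\sigma_J\le C(G+\norm z_\sigma)$.

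For $m^{-2}\le\beta$, Lemma~\ref{lem:embed} now yields $\norm z_\sigma^2\le4\norm{Vz}^2+C\beta(G^2+\norm z_\sigma^2)$. For small $\beta$, it follows that
\begin{equation}\label{eq:ri}
\norm z_\sigma^2\le8\norm{Vz}^2+C\beta G^2.
\end{equation}

\emph{The midpoint.} Let $\dot a_{j,k}=\sum_{k'}K(k-2k')z_{j-1,k'}$. The row and column sums of this kernel are bounded, so $\norm{\dot a_j}\le C\norm{z_{j-1}}$. At any state, the second derivative of $\sum_kw_{j,k}a_{j,k}^q$ along $z$ is
\[
2q\sum_kz_{j,k}a_{j,k}^{q-1}\dot a_{j,k}+q(q-1)\sum_kw_{j,k}a_{j,k}^{q-2}\dot a_{j,k}^2,
\]
which is at most $C(\norm{z_j}^2+\norm{z_{j-1}}^2)$ in absolute value. Hence there is an absolute $C_0\ge1$ with
\[
f\Bigl(\frac{w+w'}2\Bigr)\le\frac{f(w)+f(w')}2+C_0\norm z_\sigma^2.
\]
At this midpoint, the term $\rho\norm{y-V\,\cdot\,}^2$ lies exactly $\rho\norm{Vz}^2/4$ below the mean of its values at $w$ and $w'$. The midpoint cannot do better than the optimal states, so by \eqref{eq:ri},
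\[
\tfrac\rho4\norm{Vz}^2\le C_0\norm z_\sigma^2\le8C_0\norm{Vz}^2+C\beta G^2.
\]
Set $\rho=64C_0$. Then $\norm{g-g'}^2=4\rho^2\norm{Vz}^2\le C\rho\beta G^2$, and we choose $\beta$ small enough that this is at most $G^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:snow}]
The parameters $\rho,\beta,A$ are now absolute constants. Write $E(y)=\rho\norm y^2-\Psi(y)$, where
\[
\Psi(y)=\max_{w\in\mathcal P}\bigl[2\rho\angles{y,Vw}-\rho\norm{Vw}^2-f(w)\bigr].
\]
This is the maximum of a compact family of affine functions. So $\Psi$ is finite and convex, and $\partial\Psi(y)$ is the convex hull of the vectors $2\rho Vw$ with $w$ optimal at $y$.

\emph{Smoothness.} Completing the square in \eqref{eq:envelope} gives
\[
F(x)=2\rho\norm x^2-\mathcal M(2x),\qquad\mathcal M(u)=\min_y\bigl[\Psi(y)+\rho\norm{y-u}^2\bigr].
\]
The Moreau envelope $\mathcal M$ has the $2\rho$-Lipschitz gradient $\nabla\mathcal M(u)=2\rho(u-y)\in\partial\Psi(y)$, where $y$ is the unique minimiser. Hence $\nabla F$ is $12\rho$-Lipschitz.

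\emph{The P\L{} inequality.} Let $y$ be the minimiser for $u=2x$. Then $F(x)\le E(y)$, and
\[
\nabla F(x)=4\rho(y-x)=2\rho y-\nabla\mathcal M(2x).
\]
So $\nabla F(x)$ is a convex combination of slopes of states optimal at $y$. Let $g$ be such a slope of largest norm. By Lemma~\ref{lem:agree}, all the others lie in the ball of radius $\norm g/2$ about $g$. Thus $\norm{\nabla F(x)}\ge\norm g/2$, and Lemma~\ref{lem:descent}(iii) gives
\[
F(x)\le E(y)\le Cm\norm g^2\le Cm\norm{\nabla F(x)}^2.
\]

\emph{The minimisers.} By Lemma~\ref{lem:shape} and the triangle inequality, $F(x)\ge E(x)\ge c\dist(x,\Gamma)^2$. Since $f(v(s,\infty))=0$, we also have $E(y)\le\rho\norm{y-\Gamma(s)}^2$ for every $y$, and so $F(\Gamma(s))=0$. The minimisers of $F$ are therefore exactly the points of $\Gamma$. This is an arc with the required H\"older bounds by Lemma~\ref{lem:shape}.

Finally, rescale the argument so that the ends of the arc are at distance $R$, and rescale the values so that the smoothness bound $12\rho$ becomes $L$. The ratios between the smoothness, P\L{} and growth constants are unchanged. If $d$ exceeds $(4B+2)AN$, add $\frac L2\norm{x'}^2$ in the remaining coordinates $x'$.
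\end{proof}

\end{document}
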